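# Coupled Robust Conformal Prediction: One Forward Pass, Many Attack Attempts

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-loaded robust conformal prediction (FLoR) certifies coverage under worst-case perturbations with one noisy forward pass per test input. Its guarantee allows the attacker one attempt. With $T$ attempts, a small miscoverage probability grows by a factor of about $T$, even without any perturbation. We couple the noise across inputs and keep its distribution at each input unchanged. The resulting predictor uses one forward pass, is deterministic given its seed, and has a coverage guarantee for every $T$ that reduces to FLoR's at $T=1$. For Gaussian noise of scale $\sigma$ and $\ell_2$ radius $r$, the factor $T$ drops to $\exp\big((1+o(1))(r/\sigma)\sqrt{2\ln T}\big)$. In high dimension this exponent is optimal, including its constant. For smoothing with bounded likelihood ratios, all perturbations are covered simultaneously, even if the seed is public. With Laplace noise, FLoR's own threshold gives this guarantee at half its radius, in every dimension.

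## 1. Introduction

Conformal prediction (CP) turns the scores of a black-box model into sets that contain the true label with probability $1-\alpha$. Robust CP asks that this remain true when the test input is perturbed within a ball (Gendler et al., 2021). Randomized smoothing provides such guarantees for any model, traditionally with many forward passes per input (Zargarbashi & Bojchevski, 2025).

RCP1 (Zargarbashi et al., 2025) reduced inference to one pass. FLoR (Zargarbashi et al., 2026a) shrank its sets by sampling heavily during calibration, and the approach has since been extended to other risks (Zargarbashi et al., 2026b). These single-pass guarantees concern one perturbation, chosen before the noise is drawn. An attacker who can resubmit simply waits for an unlucky draw. Freezing the noise vector does not solve this, since the guarantee can then fail against an attacker who knows the vector. The FLoR paper regards random sets as unavoidable with a single sample.

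We propose coupled FLoR (CoFLoR). The smoothing certificate constrains only the noise distribution at each input, so we are free to choose the joint distribution across inputs. We choose it so that nearby inputs tend to be sent to *exactly the same* noisy point. Many attempts then reach only a few distinct model inputs.

The table compares the probability of covering the label on all attempts. Here $p$ is the miscoverage probability at the clean input, $\rho=r/\sigma$, and $c^\uparrow(p)$ is the usual certified upper bound on miscoverage.

| Setting (one forward pass) | FLoR | CoFLoR |
|---|---|---|
| One attempt | $\ge1-c^\uparrow(p)$ | the same |
| $T$ attempts, any scheme | $\le(1-p)^T$ | $\ge1-(1+\ln T)\,T\,c^\uparrow(p/T)$ |
| Gaussian, $\rho=\frac12$, $p=10^{-4}$, $T=10^6$ | $\le e^{-100}$ | $\ge0.96$ |
| Whole $\ell_1$ ball, Laplace scale $b$, $p>0$ | $0$ | $\ge(1-p)/(1-p+e^{2r/b}p)$ |

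Proposition 3.1 turns these certificates into a finite-sample conformal guarantee that contains FLoR's main result. Corollary 3.2 strengthens FLoR's conclusion without changing its threshold. Proposition 3.4 gives matching impossibility results. In § 4 we treat majority votes and attackers with feedback.

## 2. Background

**Threat model.** Let $(X_i,Y_i)_{i=1}^{n+1}$ be exchangeable, with the first $n$ points used for calibration. Let $s$ be a measurable conformity score and $\mathcal B(x)\ni x$ the perturbation ball. A predictor has *$T$-attempt coverage* $1-\alpha$ if

$$
\mathbb E\Big[\inf_{\tilde x_1,\dots,\tilde x_T\in\mathcal B(X_{n+1})}\Pr\big[Y_{n+1}\in\mathcal C(\tilde x_j)\text{ for all }j\le T\big]\Big]\ge1-\alpha. \tag{1}
$$

The inner probability is over test-time randomness, and the expectation is over everything else.

The case $T=1$ is the guarantee of RCP1 and FLoR. Finite $T$ covers an attacker who learns only whether each attempt succeeded. It also covers one who makes a single attempt after learning $\log_2T$ arbitrary bits about the seed. For $T=\infty$ we require the label to be covered at *every* $\tilde x\in\mathcal B(X_{n+1})$. This covers all attackers, including those who know the seed.

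**Bounds from randomized smoothing.** A smoothing scheme assigns to $x$ a distribution $\psi_x$ with density $f_x$ with respect to a fixed $\sigma$-finite measure $\mu$. Write $c^\downarrow$ for its certified lower bound and $c^\uparrow(p)=1-c^\downarrow(1-p)$. Thus

$$\psi_{\tilde x}(A)\le c^\uparrow(\psi_x(A))\qquad\text{for all }\tilde x\in\mathcal B(x)\text{ and measurable }A .$$

We assume that $c^\uparrow$ is nondecreasing and concave, which holds for Neyman–Pearson certificates (Zargarbashi et al., 2025, Lemma 1). For $\psi_x=\mathcal N(x,\sigma^2I_d)$ and $\ell_2$ radius $r$, we have $c^\uparrow(p)=\Phi(\Phi^{-1}(p)+\rho)$ (Cohen et al., 2019).

**Poisson representation.** Let $\Pi$ be a Poisson process of points $(z,t)$, $t>0$, with intensity $\mu\otimes\mathrm{Leb}$. The *$x$-key* of a point is $t/f_x(z)$. For fixed $x$, the mapping theorem shows that the pairs (key, location) with finite key form a Poisson process of intensity $\mathrm{Leb}\otimes\psi_x$. Hence the smallest key $M_x$ and its location $Z(x)$ satisfy

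$$M_x\sim\mathrm{Exp}(1),\qquad Z(x)\sim\psi_x,\qquad\text{independently}. \tag{2}$$

This is the Poisson functional representation (Li & El Gamal, 2018; see also Maddison et al., 2014).

## 3. Coupled Robust CP

**Recall: FLoR.** Let $\beta_i(q)=\psi_{X_i}\{z:s(z,Y_i)\ge q\}$ and fix $\delta\in(0,\alpha)$. From $m$ independent noisy copies of $X_i$, compute the Clopper–Pearson lower bound $\underline\beta_i(q)$ at confidence $1-\delta/n$. For a nondecreasing $c:[0,1]\to[0,1]$ with $c(0)=0$, set

$$
\hat q(c)=\sup\Big\{q:\frac1{n+1}\sum_{i=1}^nc\big(\underline\beta_i(q)\big)\ge1-\alpha+\delta\Big\},\qquad\sup\emptyset=-\infty. \tag{3}
$$

FLoR compares the score of one fresh noisy sample with $\hat q(c^\downarrow)$. Its main result (Zargarbashi et al., 2026a, Proposition 3.1) is Eq. 1 for $T=1$. Submitting the clean input $T$ times already lowers its coverage to $\mathbb E[\beta_{n+1}(\hat q)^T]$.

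**CoFLoR.** Draw one process $\Pi$, the seed, independently of the data and the calibration. Use it for all test inputs:

$$\mathcal C(\tilde x)=\{y:s(Z(\tilde x),y)\ge\hat q(c)\}.$$

Ties between keys are broken by the smaller $t$. If no point attains the minimum, which is a null event for each fixed input, return all labels.

The idea of the proof is as follows. Let $A$ be the set of noisy points at which the true label is rejected. An attack needs a point of $\Pi$ over $A$ with a small key. The regions in which different attempts look for such a point overlap heavily, so the attacker gains only the measure of their union.

For $\Delta\ge0$, define

$$L_\Delta(\beta)=\frac{\beta}{\beta+e^\Delta(1-\beta)},\qquad\text{and let}\qquad\nu_T=\min\{\sqrt{2\ln T},\sqrt d\}.$$

**Proposition 3.1 (Coverage under many attempts).** *CoFLoR has $T$-attempt coverage $1-\alpha$ in each of the following cases, where $p=1-\beta$.*

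*(a) The smoothing scheme and ball are arbitrary, $T<\infty$, and*

$$c(\beta)=\Big(1-T\inf_{\lambda\ge0}\big\{\lambda\,c^\uparrow(p/T)+e^{-\lambda}c^\uparrow(p)\big\}\Big)_+ .$$

*This function is at least $1-(1+\ln T)\,T\,c^\uparrow(p/T)$, and it equals $c^\downarrow$ when $T=1$.*

*(b) $T=\infty$, $c=L_\Delta$, and the densities are positive with*

$$\frac{f_{\tilde x}(z)}{f_x(z)}\le e^\Delta\,\frac{f_{\tilde x}(z')}{f_x(z')}\qquad\text{for all }x,\ \tilde x\in\mathcal B(x),\ z,\ z'. \tag{4}$$

*(c) The smoothing is Gaussian, the ball has $\ell_2$ radius $\rho\sigma>0$, $T\le\infty$, and $c(\beta)=\sup_{0<u\le\beta,\ u<1}L_{\Delta(u)}(u)$ with $c(0)=0$, where*

$$\Delta(u)=\sqrt2\,\rho\,\nu_T+\rho^2+2\rho\sqrt{\ln\tfrac1{u(1-u)}}.$$

Proofs omitted here are in § B. Eq. 4 holds for independent bit flips. For any norm, it holds with $\Delta=2r/b$ when $f_x(z)\propto e^{-\|z-x\|/b}$.

No certificate depending only on $\Delta$ can exceed $L_\Delta$, *even for one attempt*. To see this, take a two-point space with $\psi_x=(\beta,p)$ and $\psi_{\tilde x}\propto(\beta,e^\Delta p)$. In terms of $\Delta$, covering the whole ball therefore costs nothing extra.

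A stronger guarantee is also available without recalibration.

**Corollary 3.2 (Unchanged threshold).** *Run CoFLoR with FLoR's threshold $\hat q(c^\downarrow)$ for radius $r$. At every fixed input its set has the same distribution as FLoR's, so Eq. 1 holds for $T=1$ at radius $r$. In addition:*

*(i) For Laplace smoothing and $\ell_1$ balls, Eq. 1 holds for $T=\infty$ at radius $r/2$.*

*(ii) For Gaussian smoothing and $\ell_2$ balls, Eq. 1 holds for every $2\le T\le\infty$ at radius $r/(13\nu_T)$.*

**Sampling in practice.** The infinite process $\Pi$ need not be generated. For each earlier input $x_i$, store $x_i$, its smallest key $M_i$, and its winning point. Handle a new input $x$ as follows.

1. Let $M$ be the smallest $x$-key of a stored point, or $\infty$ if there is none.
2. Generate unit-rate Poisson arrival times $\Gamma_1<\Gamma_2<\cdots$. For each $\Gamma_l<M$, draw $z\sim\psi_x$ and put $t=\Gamma_lf_x(z)$.
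3. Stop at the first $(z,t)$ with $t>M_if_{x_i}(z)$ for all $i$. This point wins. If the arrivals pass $M$ first, the stored point wins.

**Proposition 3.3 (Online sampler).** *For any adaptively chosen inputs, these steps have the same joint output distribution as $Z$. On the $j$-th input they make at most $j$ draws from $\psi_x$ in expectation. If the inputs are independent of the sampler's randomness, the expectation is exactly one.*

Each draw costs $O(j)$ density evaluations and no forward pass.

**When and why the bounds are optimal.** Consider Gaussian smoothing with $p/T\le1/2$. The Gaussian hazard rate is at most $\zeta+1$ on $(-\infty,\zeta]$ for $\zeta\ge0$, and $-\Phi^{-1}(u)\le\sqrt{2\ln(1/u)}$. Part (a) therefore bounds the miscoverage at a point by

$$(1+\ln T)\;p\;\exp\big(\rho\sqrt{2\ln(T/p)}+\rho\big). \tag{5}$$

Put $\Lambda=\rho\sqrt{2\ln T}$ and $p=e^{-\theta\Lambda}$. For fixed $\rho>0$ and $\theta>1$, Eq. 5 tends to zero as $T\to\infty$. The next result shows that for $\theta<1$ every coupling fails, even one using non-Gaussian noise of the same size.

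**Proposition 3.4 (Optimality).** *Let $Z:\mathbb R^d\to\mathbb R^d$ be any jointly measurable random map with $\Pr[\|Z(x)-x\|>D]\le\gamma$ for all $x$.*

*(i) Take the $\ell_2$ norm. Consider a sequence of instances with $D=(1+o(1))\sigma\sqrt d$, $\gamma\to0$, $\rho=O(1)$, $\ln T=o(d)$ and $\Lambda\to\infty$. Let $p\ge e^{-\theta\Lambda}$ for a fixed $\theta\in(0,1)$. Then there are a set $A$, a point $x$ and attempts $\tilde x_1,\dots,\tilde x_T\in\mathcal B_r(x)$ such that*

$$\Pr[Z(x)\in A]\le p\qquad\text{and}\qquad\Pr[Z(\tilde x_j)\notin A\text{ for all }j]\to0 .$$

*(ii) Take any norm, and let $L=rd/(2D+4r)$ and $p\ge e^{-L/2}$. For a universal constant $C$, there are $A$ and $x$ such that*

$$\Pr[Z(x)\in A]\le p\qquad\text{and}\qquad\Pr[Z(\tilde x)\notin A\text{ for all }\tilde x\in\mathcal B_r(x)]\le2\gamma+C/L .$$

With the score $s(z,y)=\mathbb I[z\notin A]$, these are actual attacks, so a better analysis cannot avoid them.

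*Remark 3.5.* For fixed $p$ and bounded $\rho$, part (i) applies whenever $\rho\nu_T\to\infty$: reduce $\ln T$ to about $\min\{\ln T,\sqrt d/\rho\}$. Hence the order $1/\nu_T$ in Corollary 3.2(ii) is optimal. Part (ii) shows that covering a whole ball with constant probability requires $D+2r\gtrsim rd/\ln(e/p)$ when $\gamma$ is small. For small $p$, Proposition 3.1(b) attains this order in every norm, because noise with density proportional to $e^{-\|z\|/b}$ has mean norm $db$.

## 4. Votes and Feedback

**Majority votes.** With one pass and fixed $p$, the whole $\ell_2$ ball can be covered only up to a radius of order $\sigma/\sqrt d$. Votes enlarge this radius. For odd $k$, apply the Gaussian coupling in $\mathbb R^{kd}$ to $(\tilde x,\dots,\tilde x)$, and accept a label if most of the $k$ blocks accept it. At each input the blocks are independent $\mathcal N(\tilde x,\sigma^2I)$ samples, as in FLoR$^{(k)}$.

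**Proposition 4.1.** *Let $0<p<\frac12$, $\psi_x(A)\le p$ and $I=-\frac12\ln(4p(1-p))$. Suppose that*

$$\rho\le\min\big\{\sqrt I/8,\ (I/4)\sqrt{k/d}\big\}.$$

*Then, with probability at least $1-2e^{-kI/4}$, most blocks lie outside $A$ simultaneously for all $\tilde x\in\mathcal B_r(x)$.*

*Proof.* Assume $kI\ge\ln2$, since otherwise the claim is trivial. By Chernoff's bound, the tuples with a majority in $A$ have clean probability at most $e^{-kI}$. Enlarge this set so that equality holds. The lifted ball has normalized radius $\rho\sqrt k$ and Gaussian width at most $\rho\sqrt{kd}$. Lemma B.1(c) bounds the failure probability by

$$2\exp\big(-kI+\rho\sqrt{2kd}+k\rho^2+2\sqrt2\,k\rho\sqrt I\big).$$

The last three terms in the exponent sum to at most $\big(\frac{\sqrt2}4+\frac1{64}+\frac{\sqrt2}4\big)kI<\frac34kI$. $\square$

**Attackers with feedback.** For finite $T$, Eq. 1 limits what the attacker learns. A different single-pass sampler, based on ball carving (Linial & Saks, 1993; Bartal, 1996), removes this restriction for any smoothing scheme and any metric ball.

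Fix integers $h\ge1$ and $T\ge2$, and let $a=T^{-1/h}$. Keep an ordered list of balls, each carrying a noisy point. Answer an input $\tilde x$ with the point of the first ball containing it. If there is none, first append a ball with center $\tilde x$ and radius $2rJ$, carrying an independent draw from $\psi_{\tilde x}$. Here $J\in\{0,\dots,h-1\}$ has $\Pr[J\ge j]=a^j$ on that range.

**Proposition 4.2.** *Fix $x$ and $A$ with $\psi_x(A)=p$. Suppose the sampler receives at most $T$ inputs, located anywhere and chosen with full knowledge of its current list. The probability that some input in $\mathcal B_r(x)$ is answered by a point of $A$ is at most*

$$2\,T^{1/h}\,c^\uparrow\big(p,\mathcal B_{(2h-1)r}\big),$$

*where the second argument specifies the certified ball.*

*Proof.* Consider a ball of radius $R$ whose center is at distance $\ell$ from $x$. Say that it *touches* if $\ell\le R+r$ and *shields* if $\ell\le R-r$. Only touching balls created no later than the first shielding ball can answer an input in $\mathcal B_r(x)$.

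Condition on the past and on the center of a new ball. Let $j\ge0$ be the least integer with $\ell\le(2j+1)r$. The ball touches with probability $a^j$ if $j\le h-1$, and never otherwise. If $j\le h-2$, it shields with probability at least $a^{j+1}$. In all cases,

$$\Pr[\text{touch}]\le a^{-1}\Pr[\text{shield}]+a^{h-1}.$$

Summing up to the first shield, the expected number of relevant balls is at most $a^{-1}+Ta^{h-1}=2T^{1/h}$. Each has its center within $(2h-1)r$ of $x$, and its noisy point is drawn independently of its radius. A union bound finishes the proof. $\square$

For Gaussian smoothing with fixed $\rho$, take $h=\lceil(\ln T)^{1/3}\rceil$. The bound then vanishes once $\ln(1/p)\ge C_\rho(\ln T)^{2/3}$, whereas fresh noise requires $p=o(1/T)$. Both bounds of this section are monotone in $p$, so Lemma B.2 turns them into conformal guarantees.

## 5. Conclusion

Single-pass robust CP can withstand far more than one attack attempt. Coupling the smoothing noise preserves its distribution at each input and extends FLoR's guarantee to many attempts, or to the whole ball. For Gaussian smoothing in high dimension we determined the cost of $T$ attempts to first order in the exponent. Related work and limitations follow in § A.

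## A. Related Works and Limitations

Lucas et al. (2023) showed empirically that persistent attackers defeat randomized defenses. The closest defense we know is that of Głuch & Urbanke (2020), who use random partitions to make a black-box classifier robust. CoFLoR differs in that it keeps a prescribed smoothing distribution at every input and is certified from clean smoothed probabilities alone. Levine & Feizi (2021) derandomize $\ell_1$ smoothing on quantized inputs using many forward passes.

The coupling itself is known, and Li & Anantharam (2021) bound its disagreement probability for two distributions. Eq. 4 is the bounded-range condition of Durfee & Rogers (2019). The race argument for part (b) parallels the analysis of exponential-shift clustering (Miller et al., 2013, 2015). Our lower bound builds on the principle that small cells have large boundaries, familiar from work on rounding (Kindler et al., 2008). The calibration step is conformal risk control (Angelopoulos et al., 2022). Our contributions are the many-attempt certificates, the resulting conformal guarantees, and the matching lower bounds.

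**Limitations.**

1. The improvement is in the guarantee. We do not shrink FLoR's sets, and calibrating for larger $T$ at the same radius can enlarge them.
2. The online sampler stores past inputs, so its arithmetic cost grows with their number.
3. The seed persists, so information leaked by earlier answers counts against a finite $T$. The results for $T=\infty$ and Proposition 4.2 are unaffected. The latter may reuse noise centered at a nearby earlier input.
4. Proposition 3.4 concerns single-pass random maps chosen independently of the score. We do not claim that the bounds of § 4 are optimal.
5. We report no experiments. The numbers in § 1 are evaluations of the formulas.

## B. Supplementary to Theory

We use Gaussian concentration in the following form. If $H$ is $\ell$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb Ee^{a(H(\xi)-\mathbb EH(\xi))}\le e^{a^2\ell^2/2}$.

### B.1. Proofs of the guarantees

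**Lemma B.1.** *Fix $x$, a measurable set $A$ and a set of inputs $U$. Let $p=\psi_x(A)$, $\beta=1-p$ and $P=\Pr[Z(\tilde x)\notin A\text{ for all }\tilde x\in U]$.*

*(a) If $U\subseteq\mathcal B(x)$ and $|U|\le T$, then $1-P\le T\big(\lambda c^\uparrow(p/T)+e^{-\lambda}c^\uparrow(p)\big)$ for every $\lambda\ge0$.*

*(b) If $U\subseteq\mathcal B(x)$ and Eq. 4 holds, then $P\ge L_\Delta(\beta)$.*

*(c) Let the smoothing be Gaussian, $0<p<1$, and $\|\tilde x-x\|_2\le\rho\sigma$ on $U$. Let $w\ge\mathbb E\sup_{\tilde x\in U}\langle\tilde x-x,\xi\rangle/\sigma$. Then $P\ge L_\Delta(\beta)$ with*

$$\Delta=\sqrt2\,w+\rho^2+2\rho\sqrt{\ln(1/(p\beta))}.$$

*Proof.* (a) List $U$ as $\tilde x_1,\dots,\tilde x_T$, with repeats if needed. If $Z(\tilde x_j)\in A$ and $M_{\tilde x_j}\le\lambda$ for some $j$, then $\Pi$ has a point in

$$\{(z,t):z\in A,\ t\le\lambda\max_jf_{\tilde x_j}(z)\}.$$

Partition $A$ into $A_1,\dots,A_T$ according to the first index attaining the maximum. The expected number of points in this region is

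$$\lambda\sum_j\psi_{\tilde x_j}(A_j)\le\lambda\sum_jc^\uparrow(\psi_x(A_j))\le\lambda T\,c^\uparrow(p/T),$$

where the last step uses concavity. By Eq. 2, each remaining event $\{Z(\tilde x_j)\in A,\ M_{\tilde x_j}>\lambda\}$ has probability at most $e^{-\lambda}c^\uparrow(p)$. Adding these bounds proves (a).

(b, c) If $p=0$, positivity of the densities gives $\mu(A)=0$, so $P=1$. The case $p=1$ is trivial. Otherwise define

$$H(z,z')=\sup_{\tilde x\in U}\ln\frac{f_{\tilde x}(z)f_x(z')}{f_x(z)f_{\tilde x}(z')},\qquad J(z')=\int_Ae^{H(z,z')}\,d\psi_x(z).$$

In case (b), replace $H$ by its upper bound $\Delta$.

Among the points located outside $A$, let $\Gamma$ be the smallest $x$-key and $z'$ its location. Then $\Gamma$ is exponential with rate $\beta$ and $z'\sim\psi_x(\cdot\mid A^c)$. They are independent of each other and of the points over $A$.

A point at $z\in A$ can match or beat this point at some $\tilde x\in U$ only if its $x$-key is at most $\Gamma e^{H(z,z')}$. Given $(\Gamma,z')$, the number of such points is Poisson with mean $\Gamma J(z')$. If there are none, no input in $U$ is sent to $A$. By Jensen's inequality,

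$$P\ge\mathbb Ee^{-\Gamma J(z')}=\mathbb E\frac\beta{\beta+J(z')}\ge\frac\beta{\beta+\mathbb EJ(z')}.$$

In case (b), $J=e^\Delta p$ and we are done.

In case (c), $H=\sup_{\tilde x\in U}\langle\tilde x-x,z-z'\rangle/\sigma^2$. Under $\psi_x\otimes\psi_x$, this is a $\sqrt2\rho$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt2w$. The set $A\times A^c$ has probability $p\beta$. For $a\ge1$, Hölder's inequality and concentration give

$$\mathbb EJ(z')\le\beta^{-1}(p\beta)^{1-1/a}\big(\mathbb Ee^{aH}\big)^{1/a}\le p\exp\Big(\frac1a\ln\frac1{p\beta}+\sqrt2w+a\rho^2\Big).$$

Taking $a=1+\rho^{-1}\sqrt{\ln(1/(p\beta))}$ yields $\mathbb EJ(z')\le pe^\Delta$. $\square$

**Lemma B.2.** *For every $c$ as in Eq. 3, $\mathbb E\,c(\beta_{n+1}(\hat q))\ge1-\alpha$, where the value at $\hat q=-\infty$ is read as one.*

*Proof.* For the analysis only, draw $m$ noisy copies of $X_{n+1}$. Put $W_i(q)=c(\underline\beta_i(q))$ and $W_i(-\infty)=1$. The $W_i$ are exchangeable, nonnegative, nonincreasing and left-continuous, and they vanish for large $q$.

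Let $q'$ be the largest $q\ge-\infty$ with $\sum_{i\le n+1}W_i(q)\ge(n+1)(1-\alpha+\delta)$. It is symmetric in the $n+1$ points, and $\hat q\le q'$. Hence

$$\mathbb EW_{n+1}(\hat q)\ge\mathbb EW_{n+1}(q')\ge1-\alpha+\delta .$$

Given the data, the extra copies are independent of $\hat q$. So $\underline\beta_{n+1}(\hat q)>\beta_{n+1}(\hat q)$ with probability at most $\delta$. The claim follows because $c$ is nondecreasing with values in $[0,1]$. $\square$

*Proof of Proposition 3.1.* Condition on the data and the calibration. If $\hat q=-\infty$, all labels are returned. Otherwise apply Lemma B.1 to $A=\{z:s(z,Y_{n+1})<\hat q\}$.

In case (c) we may take $w=\rho\nu_T$. The supremum over $u\le\beta$ is valid because $A$ can be enlarged to any larger Gaussian mass. In all three cases the infimum in Eq. 1 is therefore at least $c(\beta_{n+1}(\hat q))$, and Lemma B.2 gives the guarantee.

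For the simpler bound in (a), take $\lambda=\ln T$ and use $c^\uparrow(p)\le Tc^\uparrow(p/T)$, which follows from concavity. For $T=1$, use $\inf_{\lambda\ge0}(\lambda+e^{-\lambda})=1$. $\square$

*Proof of Corollary 3.2.* The first claim is Eq. 2. For the rest, Lemma B.2 shows that it suffices to bound $c^\downarrow(\beta)$ from above by the certificate of Lemma B.1 at the smaller radius. The cases $\beta\in\{0,1\}$ are immediate. Otherwise we use $\operatorname{logit}L_\Delta(\beta)=\operatorname{logit}\beta-\Delta$.

(i) At radius $r/2$ we have $\Delta=r/b$. Let $F$ be the standard Laplace CDF. Testing a coordinate halfspace gives $c^\downarrow(\beta)\le F(F^{-1}(\beta)-r/b)$. Since $(\operatorname{logit}F)'=1/\max\{F,1-F\}\ge1$, this is at most $L_{r/b}(\beta)$.

(ii) Let $\zeta=\Phi^{-1}(\beta)$ and $G=\operatorname{logit}\Phi(\zeta)-\operatorname{logit}\Phi(\zeta-\rho)$. The Mills ratio bounds give

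$$(\operatorname{logit}\Phi)'(t)\ge\phi(t)/\Phi(-|t|)\ge\max\{|t|,\sqrt{2/\pi}\}.$$

The average of $|t|$ over $[\zeta-\rho,\zeta]$ is at least $\max\{\rho,|\zeta|\}/4$. Hence $\rho\le1.26\,G$, $\rho^2\le4G$ and $\rho|\zeta|\le4G$.

Also $p\beta\ge\phi(|\zeta|+1)/2$, so $\sqrt{\ln(1/(p\beta))}\le2+0.71|\zeta|$. Since $\nu_T\ge1$, at radius $r/(13\nu_T)$ we obtain

$$13\Delta\le(\sqrt2+4)\rho+\rho^2/13+1.42\,\rho|\zeta|\le12.9\,G .$$

Thus $L_\Delta(\beta)\ge\Phi(\zeta-\rho)=c^\downarrow(\beta)$. $\square$

*Proof of Proposition 3.3.* Call $\mathcal R=\{(z,t):t\le\max_iM_if_{x_i}(z)\}$ the explored region. We show by induction that, given the history, $\Pi\cap\mathcal R$ consists of the stored points and $\Pi\setminus\mathcal R$ is Poisson with the original intensity.

For a new input $x$, order the points of $\Pi\setminus\mathcal R$ with finite $x$-key by that key. They are distributed as the proposals of step 2 with those in $\mathcal R$ removed. So the steps return the winner with the correct conditional law. The winning key $M_x$ is a stopping time in this order. By the strong Markov property, the points with larger keys remain Poisson, which completes the induction.

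By optional stopping, the expected number of draws is $\mathbb EM_x$. For inputs independent of the sampler, this equals one by Eq. 2. In general, $M_x$ is the measure of $\{t\le M_xf_x(z)\}$, which lies in the updated explored region. Each input adds at most one to the expected measure of that region, because exploration stops by the first new point. Thus $\mathbb EM_x\le j$. $\square$

### B.2. Proof of optimality

The following lemma says that when cells have bounded size, few points are close to only a few cells.

**Lemma B.3.** *Fix a norm on $\mathbb R^d$. Let $\kappa=2$, or $\kappa=1$ if the norm is Euclidean. Let $(z_K)$ be a locally finite family of points. Let $g_K$ be 1-Lipschitz functions such that $g_K(x)<R$ implies $\|x-z_K\|\le D'$. Put $L=Rd/(\kappa D')$, and suppose that*

$$0<\eta<\tfrac13,\qquad1\le N\le\tfrac\eta4\big(e^{(1-3\eta)L}-1\big).$$

*Let $E$ be a bounded measurable set at each point of which some $g_K$ is at most $0$ and at most $N$ of the $g_K$ are below $R$. Then*

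$$\operatorname{vol}(E)\le\frac2{\eta^2L}\operatorname{vol}\big(E+\mathcal B_R(0)\big).$$

*Proof.* Let $O=\{x:\operatorname{dist}(x,E)<\eta R\}$. At each point of $O$, some $g_K$ is below $\eta R$ and at most $N$ are below $(1-\eta)R$. Define

$$\lambda=\frac{(1-\eta)d}{\kappa D'},\qquad a=e^{-\lambda(1-\eta)R},\qquad W_K=(e^{-\lambda g_K}-a)_+,\qquad W=\sum_KW_K .$$

On $O$ we have $W\ge a(e^{(1-3\eta)L}-1)\ge4aN/\eta$. There, put $\bar z(x)=\sum_KW_Kz_K/W$ and $v(x)=\bar z(x)-x$. Then

$$\|v\|\le D',\qquad\sum_K\frac{W_K}W\|z_K-\bar z\|\le\kappa D'.$$

For $\kappa=2$ the second bound is the triangle inequality. For $\kappa=1$ it holds because the weighted mean minimizes the weighted squared Euclidean distance.

Almost everywhere, the dual norm of $\nabla W_K$ is at most $\lambda(W_K+a)\mathbb I[W_K>0]$. Therefore, on $O$,

$$\operatorname{div}v=-d+\frac1W\sum_K\langle\nabla W_K,z_K-\bar z\rangle\le-d+\lambda\kappa D'+\frac{2D'\lambda aN}W\le-\frac{\eta d}2 .$$

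Let $\chi=(1-\operatorname{dist}(\cdot,E)/(\eta R))_+$. The field $\chi v$ is Lipschitz with compact support, so its divergence integrates to zero. This gives

$$\frac{\eta d}2\operatorname{vol}(E)\le\frac{\eta d}2\int\chi\le\int\langle\nabla\chi,v\rangle\le\frac{D'}{\eta R}\operatorname{vol}(O).\qquad\square$$

*Proof of Proposition 3.4.* Tile $\mathbb R^d$ with congruent cubes $K$ of diameter at most $r$ and centers $z_K$. Given $Z$, define the disjoint cells

$$S_K=\{x':Z(x')\in K,\ \|Z(x')-x'\|\le D\},$$

and discard those of volume zero. Set $D'=D+2r$.

Let $A$ contain each cube independently with probability $p/2$. Let $x$ be uniform on a box $Q$ large enough that $\operatorname{vol}(Q+\mathcal B_r(0))\le2\operatorname{vol}(Q)$. By Markov's inequality, $\Pr_Z[Z(x)\in A]\le p$ for at least half of the choices of $(A,x)$. Hence some such choice has survival probability at most twice its overall average. In part (i), this averaging also includes the random attempts defined below. It remains to bound the average.

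(ii) Assume that $L$ is large, since otherwise the bound is trivial. Let $g_K$ be the distance to the support of Lebesgue measure restricted to $S_K$. With probability at least $1-\gamma$, some $g_K(x)$ is zero.

Apply Lemma B.3 for each realization of $Z$, with $R=r$, $\kappa=2$, $\eta=0.1$ and $N=(e^{0.7L}-1)/40$. Except with probability $\gamma+400/L$, the ball $\mathcal B_r(x)$ meets more than $N$ cells. Their cubes all avoid $A$ with probability at most $e^{-pN/2}=O(1/L)$. This proves (ii).

(i) Draw independent perturbations $u_1,\dots,u_T\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma=r/(\sqrt d+2\sqrt{\ln T})$. Each has norm above $r$ with probability at most $T^{-2}$. Replacing such perturbations by zero changes the average survival probability by at most $1/T$.

Let $\pi_K(x)=\Pr[x+u_1\in S_K\mid Z]$. The Gaussian certificate of § 2 shows that $\Phi^{-1}(\pi_K)$ is $1/\varsigma$-Lipschitz.

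Fix $\theta'$ and $\eta>0$ with $\theta<\theta'<1-3\eta$, and let $N=e^{\theta'\Lambda}$. Since $\rho=O(1)$, we have $\ln N=o(\ln T)$. Writing $\tau_u=-\Phi^{-1}(1/u)$, define

$$g_K=-\varsigma\big(\Phi^{-1}(\pi_K)+\tau_{4N}\big),\qquad R=\varsigma(\tau_T-\tau_{4N})\le r .$$

Then $g_K\le0$ means $\pi_K\ge1/(4N)$, and $g_K<R$ means $\pi_K>1/T$. The latter forces $S_K$ to meet $\mathcal B_r(x)$, so $\|x-z_K\|\le D'$. Moreover $L=Rd/D'=(1+o(1))\Lambda$. Hence Lemma B.3 eventually applies with $\kappa=1$.

Put $n(x)=\sum_K\min\{1,T\pi_K(x)\}$. With probability at least $1-2\gamma$, we have $\sum_K\pi_K(x)\ge\frac12$. Suppose that also $n(x)\le N$. Then at most $N$ cells have $\pi_K>1/T$, and the others have total mass at most $N/T\le\frac14$. So some $\pi_K$ is at least $1/(4N)$, and $x$ satisfies the conditions on $E$ in the lemma. Consequently,

$$\Pr[n(x)\le N]\le2\gamma+\frac4{\eta^2L}\to0 .$$

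Now fix $Z$ and $x$ with $n(x)>N$. The number of cells hit by the attempts has mean at least $(1-1/e)\,n(x)\ge N/2$. Its variance is at most its mean, because hits of disjoint cells are pairwise negatively correlated. By Chebyshev's inequality, at least $N/4$ cells are hit with probability at least $1-8/N$. Their cubes all avoid $A$ with probability at most $e^{-pN/8}$, which tends to zero because $\theta<\theta'$. $\square$

## References

- Angelopoulos, Bates, Fisch, Lei, Schuster. Conformal risk control. arXiv:2208.02814, 2022.
- Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Durfee, Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
- Gendler, Weng, Daniel, Romano. Adversarially robust conformal prediction. 2021 (ICLR 2022).
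- Głuch, Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. AISTATS, 2020.
- Kindler, O'Donnell, Rao, Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- Levine, Feizi. Improved, deterministic smoothing for $\ell_1$ certified robustness. ICML, 2021.
- Li, Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
- Li, El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- Linial, Saks. Low diameter graph decompositions. Combinatorica, 1993.
- Lucas, Jagielski, Tramèr, Bauer, Carlini. Randomness in ML defenses helps persistent attackers and hinders evaluators. arXiv, 2023.
- Maddison, Tarlow, Minka. A* sampling. NeurIPS, 2014.
- Miller, Peng, Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
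- Miller, Peng, Vladu, Xu. Improved parallel algorithms for spanners and hopsets. SPAA, 2015.
- Zargarbashi, Bojchevski. Robust conformal prediction with a single binary certificate. ICLR, 2025.
- Zargarbashi, Akhondzadeh, Bojchevski. One sample is enough to make conformal prediction robust. NeurIPS, 2025.
- Zargarbashi, Akhondzadeh, Bojchevski. Front-loaded robust conformal prediction: heavy calibration, minimal test-time cost. ICML, 2026a.
- Zargarbashi, Akhondzadeh, Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026b.
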